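\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{float,algorithm,algpseudocode}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Assumption}[Theorem]{Assumption}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Remark}[Theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Sc}{\mathcal S}
\newcommand{\Ac}{\mathcal A}
\newcommand{\Ic}{\mathcal I}
\newcommand{\Pc}{\mathcal P}
\newcommand{\Mc}{\mathcal M}
\newcommand{\Xc}{\mathcal X}
\newcommand{\Yc}{\mathcal Y}
\newcommand{\Ec}{\mathcal E}
\newcommand{\Tc}{\mathcal T}
\newcommand{\bpi}{{\boldsymbol\pi}}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\OT}{OT}

\title{The Exact Error of Graphon Mean-Field Control\\ for Cooperative Multi-Agent Reinforcement Learning}
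\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Graphon mean-field control (GMFC) approximates cooperative multi-agent reinforcement learning (MARL) on a network sampled from a graphon, and existing guarantees bound the error by $\mathcal O(1/\sqrt N)$. In this paper, we determine the error itself. For continuously differentiable rewards and transitions, the optimal $N$-agent value is $V+\Ec^*/\sqrt d+o(1/\sqrt d)$. Here $V$ is the GMFC value, $d\to\infty$ is the degree scale of a dense or sparse network, and $\Ec^*$ is the ground state energy of a spin glass whose spins are the policies of the agents. Without any convexity assumption, we prove that $\Tc^*/\sqrt2\le\Ec^*\le\Tc^*$, where $\Tc^*$ is the value of a one-agent Gaussian transport problem, and that both constants are optimal. Hence the correction is present exactly when some optimal ensemble splits agents with the same label among policies that interact differently. Every policy computed from the graphon alone, including block GMFC with any number of blocks, loses the whole correction. A one-pass assignment rule recovers at least two thirds of it.
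\end{abstract}

\section{Introduction}

Cooperative multi-agent reinforcement learning (MARL) describes large teams that act on a network, for example to contain an epidemic or to keep computers free of malware. The joint state space grows exponentially with the number $N$ of agents, so large teams are studied through their limit as $N\to\infty$.

For homogeneous agents this limit is mean-field control (MFC). \cite{CLT,MP} formulate MFC as a Markov decision process on probability measures. \cite{GGWX} shows that it approximates cooperative MARL within $\mathcal O(1/\sqrt N)$. In continuous time, \cite{CJMS,Mun} obtain sharp convergence rates. Nonuniform interactions are treated in \cite{MAU} for affine rewards and, by means of graphons, in \cite{CH,CK} for games. \cite{MeP} proves quantitative propagation of chaos for non-exchangeable Markov decision processes, \cite{AHLW} studies subsampling of neighbors, and \cite{SC} considers locally convergent sparse graphs.

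Our starting point is the graphon mean-field control (GMFC) framework of Hu, Wei, Yan and Zhang \cite{HWYZ}. They solve a block discretization of the graphon problem and deploy its solution on the finite network. For policies that are Lipschitz in the label of the agent, they bound the difference between the MARL and GMFC values by $\mathcal O(1/\sqrt N)$, both for a weighted network and for a network with randomly sampled edges. An upper bound does not tell us what is really lost when a network is replaced by its graphon. It does not say which control problems suffer a loss of this order, how large the loss is, or whether a learner who sees the edges can avoid it.

Such questions have precise answers for some static problems on random graphs. \cite{DMS} shows that the second-order term of the maximum cut is the ground state energy of the Sherrington--Kirkpatrick model. \cite{Sen} compares general objectives that are linear in the adjacency array, over a finite alphabet, with Gaussian optimization problems. \cite{JKS} identifies the second-order term of Max $\kappa$-cut for inhomogeneous random graphs with a positive definite kernel. These are the closest predecessors of our work. In MARL, by contrast, the graph enters the objective nonlinearly through controlled stochastic dynamics, each agent has a continuum of policies, and no positive definiteness is available.

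\paragraph{Our Work}
We consider the MARL problem of \cite{HWYZ} on a sampled network whose degrees are of order $d$, where $d\to\infty$ at any rate up to $d=N$. We remove the Lipschitz restriction on policies and require rewards and transitions to be $C^1$ in the neighborhood measure. First, we show that $\sqrt d\,(V_N-V)$ converges to a constant $\Ec^*$, the ground state energy of a spin glass built from the adjoint equation of GMFC. Second, we determine this constant for every model and graphon up to a factor $\sqrt2$, by a transport problem for a single agent. The two constants in this estimate are optimal, and it yields a necessary and sufficient condition for $\Ec^*>0$. Third, we show that $\Ec^*/\sqrt d$ is asymptotically the least possible loss of a policy that does not look at the edges, and we give a rule that removes at least two thirds of this loss.

Several ideas in the proofs come from spin glass theory. The passage from Bernoulli to Gaussian disorder follows \cite{Cha,DMS,Sen}. The existence of the limit for Gaussian models with finitely many spins is the recent theorem of \cite{BCHIM}, which we use as a black box. Our two-sided estimate does not depend on that theorem. It rests on a Sudakov--Fernique inequality with exceptional pairs, whose proof adapts Talagrand's positivity principle \cite{Tal,Pan13}, and on Panchenko's observation that overlap matrices are asymptotically positive semidefinite \cite{Pan18}. The transport functional goes back to Fernique \cite{Fer}, and the factor $2/3$ to the greedy construction of \cite{ALR}.

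\paragraph{Outline}
Section \ref{sec:setup} introduces cooperative MARL on sampled networks and its GMFC limit. Section \ref{sec:main} states the main results, and Section \ref{sec:proofs} proves them. Section \ref{sec:ex} applies them to the two benchmarks of \cite{HWYZ} and shows that the constants are optimal.

\section{Mean-Field MARL on Random Graphs}\label{sec:setup}

\subsection{Preliminary: Graphons and Sampled Networks}

A graphon is a symmetric measurable function $W:\Ic\times\Ic\to[0,1]$, where $\Ic=[0,1]$. Agent $i\in[N]$ has label $\alpha_i=i/N$. Given a density $\rho_N\in(0,1]$, the network has $\xi_{ii}=0$ and independent edges
\[
\xi_{ij}=\xi_{ji}\sim\mathrm{Bernoulli}(p_{ij}),\qquad p_{ij}=\rho_NW(\alpha_i,\alpha_j),\qquad i<j .
\]
We write $d=N\rho_N$. The case $\rho_N=1$ is the undirected form of condition (C2) in \cite{HWYZ}.

\begin{Assumption}[network]\label{as:W}
We have $d\to\infty$ and $\rho_N\to\rho\in[0,1]$. The set $\Ic$ splits into finitely many intervals such that $W$ is Lipschitz on the product of any two of them.
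\end{Assumption}

We regard $\Ic$ as the disjoint union of the closures of these intervals. Then $\Ic$ is compact, $W$ is Lipschitz, and
\[
\sigma(\alpha,\alpha'):=\sqrt{W(\alpha,\alpha')\,(1-\rho W(\alpha,\alpha'))}
\]
is continuous.

\subsection{Cooperative MARL with Nonuniform Interactions}

The state space $\Sc$ and the action space $\Ac$ are finite. A local policy is a sequence $\pi=(\pi_t)_{t\ge0}$ of maps $\pi_t:\Sc\to\Pc(\Ac)$. We fix a nonempty set $\Pi$ of local policies that is closed in the product topology, and hence compact. The main examples are the stationary policies, as in \cite{HWYZ}, and all local policies.

Let $\bpi=(\pi^1,\dots,\pi^N)\in\Pi^N$ be a profile. The initial states are independent with law $\mu$. Given the past, the agents move independently according to
\[
h^i_t=\frac1d\sum_j\xi_{ij}\delta_{s^j_t},\qquad a^i_t\sim\pi^i_t(\cdot|s^i_t),\qquad s^i_{t+1}\sim P(\cdot|s^i_t,h^i_t,a^i_t).
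\]
For a horizon $T\le\infty$ and a discount factor $\gamma\in(0,1]$, the objective and the optimal value are
\[
J_N(\bpi)=\frac1N\sum_{i=1}^N\E\Big[\sum_{t<T}\gamma^tr(s^i_t,h^i_t,a^i_t)\,\Big|\,\xi\Big],\qquad V_N=\sup_{\bpi\in\Pi^N}J_N(\bpi).
\]
Thus $V_N$ is a function of $\xi$. It is the best that local policies can achieve when they are trained on the actual network.

\subsection{Graphon Mean-Field Control}

Measures on $\Sc$ are row vectors, and $|\cdot|$ is the $\ell^1$ norm. For $h\in\R_+^\Sc$, define a stochastic matrix and a column vector by
\[
P^\pi_t(h)(s,s')=\sum_a\pi_t(a|s)P(s'|s,h,a),\qquad r^\pi_t(h)(s)=\sum_a\pi_t(a|s)r(s,h,a).
\]
A \emph{type} is a pair $x=(\alpha,\pi)\in\Xc:=\Ic\times\Pi$, and we write $x'=(\alpha',\pi')$. Each $m\in\Pc(\Xc)$ determines a flow
\begin{equation}\label{eq:flow}
\mu_0(x)=\mu,\quad h_t(\alpha)=\int W(\alpha,\alpha')\mu_t(x')\,m(dx'),\quad\mu_{t+1}(x)=\mu_t(x)P^\pi_t(h_t(\alpha)),
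\end{equation}
and a reward
\[
J(m)=\int R_m\,dm,\qquad R_m(x)=\sum_{t<T}\gamma^t\mu_t(x)\,r^\pi_t(h_t(\alpha)).
\]
An \emph{ensemble} is a measure of the form $m(d\alpha,d\pi)=d\alpha\,m^\alpha(d\pi)$. The ensembles form a weakly compact set $\Mc$, and we put
\[
V=\sup_{m\in\Mc}J(m),\qquad\Mc^*=\{m\in\Mc:J(m)=V\}.
\]
Under Assumption \ref{as:P} below, induction on $t$ shows that $\mu_t$ and $h_t$ are jointly continuous in $(m,x)$. Hence $J$ is continuous and $\Mc^*$ is nonempty and compact. The policy ensembles of \cite{HWYZ} are those in which each $m^\alpha$ is a point mass. They are dense in $\Mc$, so $V$ is the usual GMFC value.

A profile $\bpi$ has types $x_i=(\alpha_i,\pi^i)$ and empirical measure $m_\bpi=\frac1N\sum_i\delta_{x_i}$. Conversely, an ensemble $m$ gives a law on profiles,
\[
\nu_m=m^1\otimes\dots\otimes m^N,\qquad m^i=N\int_{(i-1)/N}^{i/N}m^\alpha\,d\alpha .
\]
Under $\nu_m$, the law of large numbers gives $m_\bpi\to m$ in probability.

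\section{Main Results}\label{sec:main}

\subsection{The Value of an Edge}

\begin{Assumption}[transition probability and reward]\label{as:P}
For all $s$ and $a$, the maps $h\mapsto P(\cdot|s,h,a)$ and $h\mapsto r(s,h,a)$ are $C^1$ on $\R^\Sc_+$, and are Lipschitz for the $\ell^1$ norm with constants $L_P$ and $L_r$. The reward is bounded. Either $T<\infty$ or $\gamma(1+L_P)<1$.
\end{Assumption}

Apart from differentiability, these are the conditions on $P$, $r$ and $\gamma$ used for block GMFC in \cite{HWYZ}. Assumptions \ref{as:W} and \ref{as:P} are in force throughout. The letter $C$ denotes constants that depend only on the model and on any subscripts.

Given $m\in\Pc(\Xc)$, the adjoint equation of \eqref{eq:flow}, for $v_t(x),\lambda_t(x)\in\R^\Sc$, is
\begin{equation}\label{eq:adj}
\begin{aligned}
\lambda_t(x)&=\nabla_h\Big[\mu_t(x)\big(\gamma^tr^\pi_t(h)+P^\pi_t(h)v_{t+1}(x)\big)\Big]_{h=h_t(\alpha)},\\
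v_t(x)&=\gamma^tr^\pi_t(h_t(\alpha))+P^\pi_t(h_t(\alpha))v_{t+1}(x)+\int W(\alpha,\alpha')\lambda_t(x')\,m(dx').
\end{aligned}
\end{equation}
If $T<\infty$, we set $v_T=0$. In the supremum norm, $v_t$ is an affine function of $v_{t+1}$ with Lipschitz constant at most $1+L_P$ and constant term $\mathcal O(\gamma^t)$. Therefore, if $T=\infty$, the finite-horizon solutions converge for each $t$, uniformly in $(m,x)$, and we take their limit. In both cases $v_t$ and $\lambda_t$ are jointly continuous in $(m,x)$ and bounded by $C\gamma^t$.

Define the symmetric kernels
\begin{equation}\label{eq:k}
\begin{aligned}
k_m(x,x')&=\sum_{t<T}\big(\lambda_t(x)\cdot\mu_t(x')+\lambda_t(x')\cdot\mu_t(x)\big),\\
K_m(x,x')&=\sigma(\alpha,\alpha')\,k_m(x,x').
\end{aligned}
\end{equation}
To first order, $k_m(x,x')/(Nd)$ is the value to the team of one edge between agents of types $x$ and $x'$, including all its later effects on third parties.

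\subsection{Approximation}

Fix a metric for weak convergence on $\Pc(\Xc)$. Let $B_N(m,\delta)$ be the set of profiles $\bpi$ for which $m_\bpi$ is at distance less than $\delta$ from $m$. With independent standard Gaussians $g_{ij}$, the \emph{ground state energy} of $m\in\Mc$ is
\begin{equation}\label{eq:E}
\Ec(m)=\lim_{\delta\downarrow0}\limsup_{N\to\infty}\ \E\sup_{\bpi\in B_N(m,\delta)}\frac1{N^{3/2}}\sum_{i<j}g_{ij}K_m(x_i,x_j).
\end{equation}

\begin{Theorem}[Exact Approximation Error]\label{th:1}
Replacing $\limsup$ by $\liminf$ does not change \eqref{eq:E}, and $\Ec^*:=\max_{m\in\Mc^*}\Ec(m)$ is attained. Moreover,
\[
\sqrt d\,(V_N-V)\to\Ec^*\quad\text{in }L^1,\qquad\text{as }N\to\infty .
\]
\end{Theorem}

Ground state energies are hard to evaluate, so we next compare $\Ec^*$ with a problem for one agent. For a random function $Z$ and a probability measure $\nu$ on its domain, let
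\[
\OT(Z,\nu)=\sup\{\E Z(\pi):\ \pi\sim\nu\},
\]
where the supremum is over all couplings of $Z$ and $\pi$. Let $Z_m$ be the centered Gaussian process on $\Xc$ with covariance
\[
\E Z_m(x)Z_m(x')=\int K_m(x,y)K_m(x',y)\,m(dy).
\]
For each $\alpha$, the process $Z_m(\alpha,\cdot)$ has continuous paths; see \eqref{eq:Z}. It describes how much an agent with label $\alpha$ gains from each policy because of the randomness of its own edges. Put
\[
\Tc(m)=\int_\Ic\OT\big(Z_m(\alpha,\cdot),m^\alpha\big)\,d\alpha,\qquad\Tc^*=\sup_{m\in\Mc^*}\Tc(m).
\]

\begin{Theorem}[Size of the Error]\label{th:2}
For every $m\in\Mc$ we have $\Tc(m)/\sqrt2\le\Ec(m)\le\Tc(m)$. Consequently,
\[
\frac{\Tc^*}{\sqrt2}\le\lim_{N\to\infty}\sqrt d\,(V_N-V)\le\Tc^* .
\]
Neither constant can be improved, even for constant graphons and stationary policies.
\end{Theorem}

The constants do not depend on $\Sc$, $\Ac$, $T$, $\gamma$, $P$, $r$ or $W$. Call an ensemble $m$ \emph{effectively pure} if, for almost every $\alpha$, the element $K_m((\alpha,\pi),\cdot)$ of $L^2(m)$ is the same for $m^\alpha$-almost all $\pi$.

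\begin{Corollary}[Dichotomy]\label{cor}
We have $\Ec^*=0$ if and only if every optimal ensemble is effectively pure.
\end{Corollary}

\begin{Remark}
Suppose instead that the network is weighted, with $\xi_{ij}=W(\alpha_i,\alpha_j)$ and $d=N$, as in condition (C1) of \cite{HWYZ}. Then Lemmas \ref{lem:noise} and \ref{lem:sample} give $V_N=V+o(1/\sqrt N)$ for every model. So the two network models, which share the same upper bound, have different errors whenever $\Ec^*>0$.
\end{Remark}

\subsection{Algorithm Design}

Call a possibly random profile \emph{edge-blind} if it is independent of $\xi$. Every profile computed from $W$, $P$ and $r$ is edge-blind. This includes the deployment of block GMFC in \cite{HWYZ}, for any number of blocks and any learning method.

Algorithm \ref{alg} also draws the policy of agent $i$ from $m^i$, but it uses the edges of that agent as the source of randomness. Given the earlier steps, the edges from $i$ to earlier agents are still independent Bernoulli variables, so the conditional law of $S_i$ below is known. If $m^i$ is supported on two policies, the optimal coupling is a threshold rule for a weighted count of earlier neighbors.

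\begin{algorithm}[H]
\caption{Edge-aware deployment of GMFC}\label{alg}
\begin{algorithmic}
\State \textbf{Input} An optimal ensemble $m$, its kernel $k_m$, and the network $\xi$
\State \textbf{Initialize} Independent uniform arrival times $\theta_1,\dots,\theta_N\in[0,1]$
\For{each agent $i$, in order of arrival}
\State Compute $S_i(\pi)=d^{-1/2}\sum_{j:\theta_j<\theta_i}(\xi_{ij}-p_{ij})\,k_m((\alpha_i,\pi),x_j)$
\State Take a coupling that attains $\OT(S_i,m^i)$, given the earlier steps
\State Draw $\pi^i$ from this coupling given the observed $S_i$, and set $x_i=(\alpha_i,\pi^i)$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{Theorem}[Edge-Blind and Edge-Aware Policies]\label{th:3}\
\begin{enumerate}
\item[(i)] Every sequence of edge-blind profiles satisfies
\[
\liminf_{N\to\infty}\sqrt d\ \E[V_N-J_N(\bpi)]\ge\Ec^*.
\]
The limit exists and equals $\Ec^*$ if $\bpi\sim\nu_m$ is edge-blind and $m\in\Mc^*$.
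\item[(ii)] For $m\in\Mc^*$, the output of Algorithm \ref{alg} satisfies
\[
\sqrt d\,\big(\E J_N(\bpi)-V\big)\to\tfrac23\Tc(m).
\]
If $m$ attains $\Ec^*$, this limit is at least $\frac23\Ec^*$.
\end{enumerate}
\end{Theorem}

\section{Proofs of Main Results}\label{sec:proofs}

For families $u=(u^i)_{i\in[N]}$ of vectors or scalars, write
\[
\|u\|^2=\frac1N\sum_i|u^i|^2,\qquad\langle u,u'\rangle=\frac1N\sum_iu^i\cdot u'^i .
\]
Fix $\kappa\in(1,2]$ and put $L=1+\kappa L_P$. If $T=\infty$, we choose $\kappa$ so that $\gamma L<1$. Sums over $t$ run over $t<T$.

Every entry $f$ of $P^\pi_t$ or $r^\pi_t$ is a convex combination of functions from a fixed finite family of $C^1$ functions. Hence, for every $\varepsilon>0$ and $|h|,|h'|\le2$,
\begin{equation}\label{eq:taylor}
|f(h')-f(h)-\nabla f(h)\cdot(h'-h)|\le\varepsilon|h'-h|+C_\varepsilon|h'-h|^2 .
\end{equation}

\subsection{Proof of Theorem \ref{th:1}}

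We first linearize $J_N$ in the edges, uniformly over all profiles. We then maximize the linear term near the optimal ensembles.

Call a symmetric $N\times N$ matrix $w$ \emph{admissible} if its entries lie in $[0,1/d]$ and its row sums are at most $\kappa$. An example is $\bar w_{ij}=W(\alpha_i,\alpha_j)/N$. Let $J^w(\bpi)$ be the objective of the $N$-agent system with $h^i_t=\sum_jw_{ij}\delta_{s^j_t}$. Write $P^i_t=P^{\pi^i}_t$ and $r^i_t=r^{\pi^i}_t$. The deterministic counterpart of this system is
\[
\hat\mu^i_0=\mu,\quad\hat h_t=w\hat\mu_t,\quad\hat\mu^i_{t+1}=\hat\mu^i_tP^i_t(\hat h^i_t),\qquad\hat J^w(\bpi)=\sum_t\gamma^t\langle\hat\mu_t,r_t(\hat h_t)\rangle .
\]
Lemma \ref{lem:noise} shows that the noise in the states does not contribute at order $d^{-1/2}$. It is a weak error estimate in the spirit of \cite{AG}.

\begin{Lemma}\label{lem:noise}
We have $J^w(\bpi)-\hat J^w(\bpi)=o(d^{-1/2})$, uniformly in $\bpi$ and in admissible $w$.
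\end{Lemma}

\begin{proof}
Let $a_t$ be the supremum of the $L^2$ norm of $|\sum_jw_{ij}(\delta_{s^j_t}-\hat\mu^j_t)Q_j|$ over all $i$ and all deterministic stochastic matrices $Q_j$. In particular, $\E|h^i_t-\hat h^i_t|^2\le a_t^2$. Decompose
\begin{align*}
\delta_{s^j_{t+1}}-\hat\mu^j_{t+1}={}&\big[\delta_{s^j_{t+1}}-\delta_{s^j_t}P^j_t(h^j_t)\big]+\delta_{s^j_t}\big[P^j_t(h^j_t)-P^j_t(\hat h^j_t)\big]\\
&+(\delta_{s^j_t}-\hat\mu^j_t)P^j_t(\hat h^j_t).
\end{align*}
The first terms are conditionally independent and centered, and $\sum_jw_{ij}^2\le\kappa/d$. This gives
\[
a_0\le\sqrt{\kappa|\Sc|/d},\qquad a_{t+1}\le\sqrt{\kappa|\Sc|/d}+\kappa L_Pa_t+a_t,
\]
so that $a_t\le C(t+1)L^t/\sqrt d$. The quantity $e_t=\max_i|\E\delta_{s^i_t}-\hat\mu^i_t|$ satisfies $e_0=0$ and $e_{t+1}\le e_t+L_Pa_t$. Therefore the expected rewards at time $t$ differ by at most $C(t+1)^2L^t/\sqrt d$. By dominated convergence, it suffices to show that they differ by $o(d^{-1/2})$ for each fixed $t$.

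Generate each $s^j_t$ from its conditional law by the quantile map, using independent uniform variables $U^j_t$. Two laws $p,p'$ then produce different states with probability at most $|\Sc|\,|p-p'|$. Fix $i$, and build two auxiliary processes from the same variables.

The first is the chain $\hat s^i$ with transition matrices $P^i_t(\hat h^i_t)$. It depends only on $U^i$, has laws $\hat\mu^i_t$, and satisfies $\PP(s^i_t\ne\hat s^i_t)\le C_t/\sqrt d$.

The second is the system $(\tilde s^j)_{j\ne i}$ in which column $i$ of $w$ is set to zero. It is independent of $U^i$. The numbers $b_t=\max_{j\ne i}\PP(s^j_t\ne\tilde s^j_t)$ satisfy $b_0=0$ and $b_{t+1}\le b_t+|\Sc|L_P(2\kappa b_t+1/d)$. Thus $h^i_t$ is within $C_t/d$ in $L^1$ of $\sum_{j\ne i}w_{ij}\delta_{\tilde s^j_t}$, which is independent of $\hat s^i_t$.

Using first the Cauchy--Schwarz inequality and then this independence, we get
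\begin{align*}
\E\big[\one_{\{s^i_t=s\}}(h^i_t-\hat h^i_t)\big]&=\E\big[\one_{\{\hat s^i_t=s\}}(h^i_t-\hat h^i_t)\big]+\mathcal O(d^{-3/4})\\
&=\hat\mu^i_t(s)\,\E[h^i_t-\hat h^i_t]+\mathcal O(d^{-3/4})=\mathcal O(e_t+d^{-3/4}).
\end{align*}
Together with \eqref{eq:taylor} and the bound on $a_t$, this yields
\[
\E\big[\delta_{s^i_t}\big(P^i_t(h^i_t)-P^i_t(\hat h^i_t)\big)\big]=\mathcal O(e_t)+o(d^{-1/2}),
\]
and the same estimate for $r^i_t$. Hence $e_{t+1}\le C_te_t+o(d^{-1/2})$. By induction $e_t=o(d^{-1/2})$, and the estimate for $r^i_t$ completes the proof.
\end{proof}

Lemma \ref{lem:adj} expands the deterministic system around the flow of an arbitrary $m\in\Pc(\Xc)$. Evaluate the solutions of \eqref{eq:flow} and \eqref{eq:adj} at the types $x_i$ of $\bpi$, and put
\[
\zeta^i_t=(w\mu_t)^i-h_t(\alpha_i),\qquad\chi^i_t=(w\lambda_t)^i-\int W(\alpha_i,\alpha')\lambda_t(x')\,m(dx').
\]
Let $b=\sum_t(t+1)^{-3}\|\zeta_t\|$ and $b'=\sum_t(t+1)^{-3}\|\chi_t\|$.

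\begin{Lemma}\label{lem:adj}
For all $\varepsilon>0$, $m\in\Pc(\Xc)$, $\bpi\in\Pi^N$ and admissible $w$,
\[
\Big|\hat J^w(\bpi)-\int R_m\,dm_\bpi-\sum_t\langle\lambda_t,\zeta_t\rangle\Big|\le\varepsilon b+C_\varepsilon\,b\,(b+b').
\]
\end{Lemma}

\begin{proof}
Let $u_t=\hat\mu_t-\mu_t$ and $z_t=\hat h_t-h_t=wu_t+\zeta_t$. We have $u_0=0$, $\|wu_t\|\le\kappa\|u_t\|$ and $\|u_{t+1}\|\le\|u_t\|+L_P\|z_t\|$. Hence
\begin{equation}\label{eq:uz}
\|u_t\|+\|z_t\|\le C(t+1)^4L^tb .
\end{equation}
Let $\varrho_t=\langle\hat\mu_t,r_t(\hat h_t)\rangle-\langle\mu_t,r_t(h_t)\rangle$ and $f^i(h)=\gamma^tr^i_t(h)+P^i_t(h)v^i_{t+1}$. By \eqref{eq:taylor} and the definition of $\lambda_t$, for every $\varepsilon'>0$,
\begin{align*}
\gamma^t\varrho_t+\langle u_{t+1},v_{t+1}\rangle&=\langle\hat\mu_t,f(\hat h_t)\rangle-\langle\mu_t,f(h_t)\rangle\\
&=\langle u_t,f(h_t)\rangle+\langle\lambda_t,z_t\rangle+\mathcal O\big(\varepsilon'\|z_t\|+C_{\varepsilon'}\|z_t\|^2+\|u_t\|\|z_t\|\big).
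\end{align*}
By the symmetry of $w$ and the equation for $v_t$,
\[
\langle u_t,f(h_t)\rangle+\langle\lambda_t,z_t\rangle=\langle u_t,v_t\rangle+\langle\lambda_t,\zeta_t\rangle+\langle u_t,\chi_t\rangle .
\]
Sum over $t<T_0$, so that the terms $\langle u_t,v_t\rangle$ telescope. If $T<\infty$, take $T_0=T$. Otherwise, by \eqref{eq:uz}, the term $\langle u_{T_0},v_{T_0}\rangle$ and the tails of $\sum\gamma^t\varrho_t$ and $\sum\langle\lambda_t,\zeta_t\rangle$ are together at most $Cb\sum_{t\ge T_0}(t+1)^4(\gamma L)^t$. Choose $T_0$ so that this is at most $\varepsilon b/2$. In both cases, \eqref{eq:uz} and a small enough $\varepsilon'$ give the claim.
\end{proof}

Lemma \ref{lem:sample} shows that discretizing the labels and sampling the policies are also negligible.

\begin{Lemma}\label{lem:sample}
Uniformly in $m\in\Mc$, we have $\int J(m_\bpi)\,\nu_m(d\bpi)=J(m)+o(N^{-1/2})$. In particular, $\sup_\bpi J(m_\bpi)=V+o(N^{-1/2})$.
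\end{Lemma}

\begin{proof}
Apply Lemma \ref{lem:adj} with $w=\bar w$, for which $\hat J^w(\bpi)=J(m_\bpi)$. By \eqref{eq:flow}, the functions $h_t$, $\mu_t$ and $R_m$ are Lipschitz in $\alpha$ with constants $C$, $C(t+1)$ and $C$. Only $\mathcal O(1)$ of the cells $(\frac{i-1}N,\frac iN]$ meet two components of $\Ic$. Since the $\pi^i$ are independent under $\nu_m$, it follows that
\[
\E\int R_m\,dm_\bpi=J(m)+\mathcal O\Big(\frac1N\Big),\quad\big|\E[\zeta^i_t\,|\,\pi^i]\big|\le\frac{C(t+1)}N,\quad\E\|\zeta_t\|^2\le\frac{C(t+1)^2}N.
\]
Thus $\E\sum_t\langle\lambda_t,\zeta_t\rangle=\mathcal O(1/N)$ and $\E b^2=\mathcal O(1/N)$. Each $\lambda_t$ is uniformly continuous in $(m,x)$, so $\E\|\chi_t\|^2\to0$ uniformly in $m$. As the $\chi_t$ are uniformly bounded, also $\E b'^2\to0$. This proves the first assertion. The second follows because each $\delta_\bpi$ equals $\nu_m$ for a piecewise constant ensemble $m$.
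\end{proof}

For a kernel $k$ on $\Xc$, let $\|k\|_*$ be the infimum of $\sum_l\|a_l\|_\infty\|b_l\|_\infty$ over all representations $k(x,x')=\sum_la_l(x)b_l(x')$ with Borel factors. Formula \eqref{eq:k} represents $k_m$ by factors that are jointly continuous in $(m,x)$ and have uniformly summable norms. Hence $m\mapsto k_m$ is bounded and continuous for $\|\cdot\|_*$. For symmetric $k$, define
\begin{align*}
H_N(k,\bpi)&=\frac1{N\sqrt d}\sum_{i<j}(\xi_{ij}-p_{ij})\,k(x_i,x_j),\\
H^g_N(k,\bpi)&=\frac1{N^{3/2}}\sum_{i<j}g_{ij}\,\sigma(\alpha_i,\alpha_j)\,k(x_i,x_j).
\end{align*}

\begin{Lemma}[Linearization]\label{lem:lin}
We have
\begin{equation}\label{eq:lin}
\E\sup_{\bpi\in\Pi^N}\Big|\sqrt d\,\big(J_N(\bpi)-J(m_\bpi)\big)-H_N(k_{m_\bpi},\bpi)\Big|\to0 .
\end{equation}
Moreover, there are random variables $\Lambda_N$ with $\E\Lambda_N^2\le C$ such that, for all symmetric $k$ and all profiles $\bpi,\bpi'$ that differ in at most $\delta N$ places,
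\begin{equation}\label{eq:ham}
|H_N(k,\bpi)|\le\Lambda_N\|k\|_*,\qquad|H_N(k,\bpi)-H_N(k,\bpi')|\le\Lambda_N\|k\|_*\big(\sqrt\delta+d^{-1/2}\big).
\end{equation}
Bounds of the form \eqref{eq:ham} also hold for $H^g_N$, with $\sigma$ replaced by any symmetric function with values in $[0,1]$.
\end{Lemma}

\begin{proof}
\textbf{Step 1: removing large degrees.}
Delete every edge at a vertex of degree greater than $\kappa d$, and let $w$ be $1/d$ times the remaining adjacency matrix. Then $w$ is admissible. Expected degrees are at most $d$, so the Chernoff bound shows that $D=\frac1N\sum_{i,j}(\xi_{ij}/d-w_{ij})$ satisfies $\E D^2\le Ce^{-d/C}$.

Run the systems with weights $\xi/d$ and $w$ on the same uniform variables. Given $\xi$, the average probability $b_t$ that an agent has different states in the two systems satisfies $b_{t+1}\le b_t+|\Sc|L_P(2\kappa b_t+D)$. So the rewards at time $t$ differ by at most $C\min(1,C^tD)\le C(C^tD)^a$, for any $a\in(0,1]$. Taking $a$ small and summing over $t$ gives
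\begin{equation}\label{eq:prune}
\E\sup_\bpi|J_N(\bpi)-J^w(\bpi)|\le C\,\E D^a=o(d^{-1/2}).
\end{equation}

\textbf{Step 2: a norm estimate.}
Let $\Delta=w-\bar w$ and $B=\sup_{u\in[-1,1]^N}\|\Delta u\|$. We claim that $\E B^2\le C/d$. Let $U$ be the strictly upper triangular matrix with entries $(\xi_{ij}-p_{ij})/d$, and let $\Delta^0=U+U^\top$. Then
\begin{equation}\label{eq:DD}
\frac1N\sum_{i,j}|\Delta_{ij}-\Delta^0_{ij}|\le D+\frac1N .
\end{equation}
The function $\omega(y)=\sqrt{1+y^2}-1$ is convex, $1$-Lipschitz and comparable to $\min(y^2,|y|)$. For fixed $u\in\{-1,1\}^N$, the variables $(Uu)^i$ are independent. Bernstein's inequality gives $\E\exp\big(c\,d\,\omega(2(Uu)^i)\big)\le C$ for an absolute constant $c>0$. By Jensen's inequality and a sum over the $2^N$ sign vectors,
\[
\E\max_{u\in\{-1,1\}^N}\frac1N\sum_i\omega\big(2(Uu)^i\big)\le\frac Cd .
\]
The same holds for $U^\top$. By convexity and \eqref{eq:DD},
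\[
\E\sup_{u\in[-1,1]^N}\frac1N\sum_i\omega\big((\Delta u)^i\big)\le\frac Cd .
\]
Since $|(\Delta u)^i|\le3$, the claim follows.

\textbf{Step 3: conclusion.}
Apply Lemma \ref{lem:adj} with $m=m_\bpi$. Then $\int R_m\,dm_\bpi=J(m_\bpi)$, $\zeta_t=\Delta\mu_t$ and $\chi_t=\Delta\lambda_t$. In particular $b+b'\le CB$, whatever the profile. Moreover,
\[
\sqrt d\sum_t\langle\lambda_t,\Delta^0\mu_t\rangle=H_N(k_{m_\bpi},\bpi).
\]
Now \eqref{eq:lin} follows from \eqref{eq:prune}, Lemma \ref{lem:noise}, \eqref{eq:DD} and Step 2.

For \eqref{eq:ham}, write $H_N(k,\bpi)=\frac12\sqrt d\sum_l\langle a_l,\Delta^0b_l\rangle$, with $a_l$ and $b_l$ evaluated at the $x_i$. Changing $\delta N$ policies changes $a_l$ by at most $2\sqrt\delta\|a_l\|_\infty$ in the norm $\|\cdot\|$, and likewise for $b_l$. By \eqref{eq:DD} and the symmetry of $\Delta$, we may take $\Lambda_N=C(\sqrt dB+dD+1)$. In the Gaussian case we take a multiple of the operator norm of the symmetric matrix with entries $g_{ij}\sigma(\alpha_i,\alpha_j)/\sqrt N$, which is bounded in $L^2$.
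\end{proof}

Under $\nu_m$ we have $\E\|k_{m_\bpi}-k_m\|_*^2\to0$. So Lemmas \ref{lem:sample} and \ref{lem:lin} imply that, for $m\in\Mc$ and \emph{every} coupling of $\xi$ with $\bpi\sim\nu_m$,
\begin{equation}\label{eq:key}
\sqrt d\,\big(\E J_N(\bpi)-J(m)\big)=\E H_N(k_m,\bpi)+o(1).
\end{equation}

We now turn to the maximization of $H_N$. A \emph{finite model} consists of a finite set $\Yc$ of spins, partitioned into species $\Yc_a$, a symmetric matrix $K$ indexed by $\Yc$, and positive weights $(n_y)_{y\in\Yc}$ that sum to one. For each $N$ we are given integers $N_y$ with sum $N$ and $N_y/N\to n_y$, and a partition of $[N]$ into species of sizes $\sum_{y\in\Yc_a}N_y$. Let $\Sigma_N$ be the set of configurations $c=(y_1,\dots,y_N)$ in which each site has a spin of its own species and each spin $y$ occurs $N_y$ times. Put
\[
G_N(c)=N^{-3/2}\sum_{i<j}g_{ij}K(y_i,y_j).
\]
Encoding spins as basis vectors, this is a multi-species vector spin glass with prescribed empirical measure. Up to negligible diagonal terms, its covariance is a quadratic polynomial in the overlaps; see \eqref{eq:cov}. We use the following special case of the main result of Boursier, Chen, Ho, Issa and Mourrat.

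\begin{Theorem}[\cite{BCHIM}]\label{th:cited}
In every finite model, and for every $\beta>0$, the free energy $\frac1N\E\log\sum_{c\in\Sigma_N}e^{\beta NG_N(c)}$ converges as $N\to\infty$.
\end{Theorem}

After division by $\beta$, the free energy is within $\beta^{-1}\log|\Yc|$ of $\E\max_{\Sigma_N}G_N$. Hence $e:=\lim_N\E\max_{\Sigma_N}G_N$ exists. We also define
\[
\tau=\sum_an(\Yc_a)\,\OT\big(Z,\,n(\cdot\,|\Yc_a)\big),
\]
where $Z$ is a centered Gaussian vector indexed by $\Yc$ with covariance $K\operatorname{diag}(n)K$.

Finally, let $\mathbb W$ be an isonormal Gaussian process on $L^2(m)$, and let $k_m=\sum_la_l\otimes b_l$ be the representation \eqref{eq:k}. Then $Z_m$ is realized as
\begin{equation}\label{eq:Z}
Z_m(\alpha,\pi)=\mathbb W\big(K_m((\alpha,\pi),\cdot)\big)=\sum_la_l(\alpha,\pi)\,\mathbb W\big(\sigma(\alpha,\cdot)b_l\big).
\end{equation}
For each $\alpha$, the series converges almost surely and in $L^2$, uniformly in $\pi$. For any pair $(\sigma',k')$ in place of $(\sigma,k_m)$, the same series bounds the $L^2$ norm of the supremum over $\pi$ by $\|\sigma'\|_\infty\|k'\|_*$. By gluing couplings, $|\OT(Z,\nu)-\OT(Z',\nu)|\le\E\|Z-Z'\|_\infty$. Likewise, $\OT(Z,\cdot)$ is weakly continuous when $Z$ is an integrable random element of $C(\Pi)$.

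\begin{Lemma}[Discretization]\label{lem:disc}
Let $m\in\Mc$ and $\varepsilon\in(0,1)$. There is a finite model, with values $e$ and $\tau$, such that the following hold both for $H=H_N(k_m,\cdot)$ and for $H=H^g_N(k_m,\cdot)$.
\begin{enumerate}
\item[(a)] For all small $\delta$, $\limsup_N\E\sup_{B_N(m,\delta)}H\le e+C\varepsilon$.
\item[(b)] The disorder can be coupled with $\bpi\sim\nu_m$ so that $\liminf_N\E H(\bpi)\ge e-C\varepsilon$.
\item[(c)] $|\Ec(m)-e|\le C\varepsilon$ and $|\Tc(m)-\tau|\le C\varepsilon$. The first bound also holds with $\liminf$ in \eqref{eq:E}.
\end{enumerate}
\end{Lemma}

\begin{proof}
\textbf{Step 1: the finite model.}
Partition $\Pi$ into Borel sets $\Pi_1,\dots,\Pi_q$ of small diameter, with boundaries that are null for the second marginal of $m$. Put $\beta=(1+\log q)/\varepsilon$. Then partition $\Ic$ into short intervals $\Ic_a$. Let $k^\varepsilon$ and $\sigma^\varepsilon$ be obtained from $k_m$ and $\sigma$ by moving each argument to a fixed point of its cell. If the two partitions, chosen in this order, are fine enough, then $\|k_m-k^\varepsilon\|_*\le\varepsilon$, $\|\sigma-\sigma^\varepsilon\|_\infty\le\varepsilon/\beta$, and
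\begin{equation}\label{eq:avg}
\sum_a\int_{\Ic_a}\sum_{j=1}^q\Big|m^\alpha(\Pi_j)-\frac{m(\Ic_a\times\Pi_j)}{|\Ic_a|}\Big|\,d\alpha\le\varepsilon^2 .
\end{equation}
Agent $i$ belongs to species $a$ if $\alpha_i\in\Ic_a$. The spins are the pairs $(a,j)$ of positive weight $n_{(a,j)}=m(\Ic_a\times\Pi_j)$, and $K=\sigma^\varepsilon k^\varepsilon$. Since the species of each agent is fixed, we regard $\Sigma_N$ as a set of color vectors in $[q]^N$, and extend $G_N$ to $[q]^N$ by the same formula. The color of a policy is the index of its cell. Let $H^\varepsilon$ be $H$ with $k^\varepsilon$ in place of $k_m$. It depends only on the colors, and $|H-H^\varepsilon|\le\varepsilon\Lambda_N$.

\textbf{Step 2: universality.}
We claim that, uniformly over all $\psi:[q]^N\to\R\cup\{+\infty\}$ with $\psi\not\equiv+\infty$,
\begin{equation}\label{eq:lind}
\big|\E\max(H^\varepsilon-\psi)-\E\max(G_N-\psi)\big|\le C\varepsilon+o(1).
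\end{equation}
Both $H^\varepsilon$ and $G_N$ have the form $F_\eta=\frac1N\sum_{i<j}\eta_{ij}k^\varepsilon(x_i,x_j)$ with independent centered $\eta_{ij}$. Corresponding variances differ by at most $(2\varepsilon/\beta+o(1))/N$, and all third absolute moments are at most $C/(N\sqrt d)$. The function $\frac1{\beta N}\log\sum_ce^{\beta N(F_\eta(c)-\psi(c))}$ is within $\varepsilon$ of $\max(F_\eta-\psi)$. Its second and third derivatives in $\eta_{ij}$ are at most $C\beta/N$ and $C\beta^2/N$ in absolute value. By Taylor's formula, replacing the $\eta_{ij}$ one at a time changes its expectation by at most $C\beta(\varepsilon/\beta+o(1))+C\beta^2/\sqrt d$ in total. This proves \eqref{eq:lind}.

\textbf{Step 3: proof of (a).}
The sets $\Ic_a\times\Pi_j$ are continuity sets of $m$. So, for small $\delta$ and large $N$, the color vector of any $\bpi\in B_N(m,\delta)$ can be moved into $\Sigma_N$ by changing at most $\varepsilon^2N$ entries. Apply \eqref{eq:ham}, and then \eqref{eq:lind} with $\psi=0$ on $\Sigma_N$ and $\psi=+\infty$ elsewhere.

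\textbf{Step 4: proof of (b).}
The law of $G_N$ is invariant under permutations within species, and these act transitively on $\Sigma_N$. Hence a maximizer of $G_N$ over $\Sigma_N$, with ties broken uniformly, is uniform on $\Sigma_N$.

Let $\nu'$ be the law of independent colors, distributed in species $a$ according to $n(\cdot|\Yc_a)$. A sample from $\nu'$ can be moved into $\Sigma_N$ by recoloring uniformly chosen surplus sites, $o(N)$ of them in expectation. By symmetry, the result is uniform on $\Sigma_N$. Let $\nu$ be the law of the colors under $\nu_m$. By \eqref{eq:avg}, $\nu$ and $\nu'$ can be coupled to differ in at most $(\varepsilon^2+o(1))N$ places in expectation.

Glue these couplings. By \eqref{eq:ham} and the Cauchy--Schwarz inequality, we obtain $\OT(G_N,\nu)\ge e-C\varepsilon-o(1)$. Kantorovich duality \cite[Theorem 5.10]{Vil} states that
\[
\OT(F,\nu)=\inf_\psi\Big\{\E\max(F-\psi)+\int\psi\,d\nu\Big\}.
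\]
So \eqref{eq:lind} gives $\OT(H^\varepsilon,\nu)\ge e-C\varepsilon-o(1)$. Take an optimal coupling and, given the colors, draw each $\pi^i$ independently from $m^i$ conditioned on its cell. This proves (b).

\textbf{Step 5: proof of (c).}
For every $\delta>0$ we have $\nu_m(B_N(m,\delta))\to1$. Thus (a), (b) and \eqref{eq:ham}, applied to $H^g_N$, give the assertions on $\Ec(m)$.

Let $Z^\varepsilon$ be given by \eqref{eq:Z} with the pair $(\sigma^\varepsilon,k^\varepsilon)$. On the cells of positive weight it is the vector $Z$ of the finite model. For each $\alpha$, we have $\E\|Z_m(\alpha,\cdot)-Z^\varepsilon(\alpha,\cdot)\|_\infty\le C\varepsilon$ and $\E\|Z^\varepsilon(\alpha,\cdot)\|_\infty^2\le C$. By the first bound, $\Tc(m)$ is within $C\varepsilon$ of $\int\OT(Z^\varepsilon(\alpha,\cdot),m^\alpha)\,d\alpha$. By the second bound, changing the law of the color by $\delta$ in total variation changes the integrand by at most $C\sqrt\delta$. Now \eqref{eq:avg} gives $|\Tc(m)-\tau|\le C\varepsilon$.
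\end{proof}

\begin{proof}[Proof of Theorem \ref{th:1}]
The first assertion follows from Lemma \ref{lem:disc}(c). If $m'$ is close to $m$, then $B_N(m',\delta/2)\subset B_N(m,\delta)$ and $\|k_{m'}-k_m\|_*$ is small. Hence $\Ec$ is upper semicontinuous, and $\Ec^*$ is attained.

\textbf{Lower bound.}
Let $m\in\Mc^*$ attain $\Ec^*$. Insert the coupling of Lemma \ref{lem:disc}(b) into \eqref{eq:key}, and use $V_N\ge J_N(\bpi)$. Letting $\varepsilon\to0$ gives
\[
\liminf_N\E\big[\sqrt d\,(V_N-V)\big]\ge\Ec^* .
\]

\textbf{Upper bound.}
Fix $\varepsilon>0$. By Lemma \ref{lem:disc}, each $m\in\Mc^*$ has a radius $\delta_m$ such that
\[
A_{N,m}:=\sup_{B_N(m,\delta_m)}H_N(k_m,\cdot)\quad\text{satisfies}\quad\limsup_N\E A_{N,m}\le\Ec^*+\varepsilon,
\]
and such that $\|k_{m'}-k_m\|_*\le\varepsilon$ for $m'$ in the open ball of radius $\delta_m$ around $m$. Changing one edge changes $A_{N,m}$ by at most $C/(N\sqrt d)$. The Efron--Stein inequality therefore gives $\operatorname{Var}A_{N,m}\le C\sum_{i<j}p_{ij}/(N^2d)\le C/N$.

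Cover $\Mc^*$ by finitely many of these balls, with centers $m_1,\dots,m_n$. Every limit point of measures $m_\bpi$ as $N\to\infty$ lies in $\Mc$. By compactness, there is $c>0$ such that, for large $N$, $J(m_\bpi)\le V-c$ whenever $m_\bpi$ lies outside all the balls. Inside the balls we use $J(m_\bpi)\le V+o(N^{-1/2})$ from Lemma \ref{lem:sample}. By Lemma \ref{lem:lin}, up to an error that vanishes in $L^1$,
\[
\sqrt d\,(V_N-V)\le\max\Big\{C\Lambda_N-c\sqrt d,\ \max_{j\le n}A_{N,m_j}+\varepsilon\Lambda_N\Big\}.
\]
As $\varepsilon$ is arbitrary, $\E\big(\sqrt d\,(V_N-V)-\Ec^*\big)^+\to0$. Together with the lower bound, this proves convergence in $L^1$.
\end{proof}

\subsection{Proof of Theorem \ref{th:2}}

We compare $G_N$ with a sum of independent one-site fields. The Sudakov--Fernique inequality does not apply, because the increments of the two processes are ordered only for some pairs of configurations. The next lemma allows exceptional pairs, as long as they form no large clique.

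\begin{Lemma}[Comparison with Exceptional Pairs]\label{lem:SF}
Let $\Sigma_N$ be finite sets with $\log|\Sigma_N|\le CN$. Let $X_N$ and $X'_N$ be centered Gaussian processes on $\Sigma_N$ with covariances $u_N/N$ and $u'_N/N$. Assume that $u_N(c,c)$ and $u'_N(c,c)$ do not depend on $c$ and are bounded in $N$. Put
\[
f_N(c,c')=\big[u_N(c,c)-u_N(c,c')\big]-\big[u'_N(c,c)-u'_N(c,c')\big].
\]
Suppose that for each $\varepsilon>0$ there is $n_\varepsilon$ such that, for large $N$, no $n_\varepsilon$ configurations satisfy $f_N>\varepsilon$ pairwise. Then
\[
\limsup_{N\to\infty}\big(\E\max X_N-\E\max X'_N\big)\le0 .
\]
\end{Lemma}

\begin{proof}
After scaling, assume that $|u_N|,|u'_N|\le1$. Take $X_N$ and $X'_N$ independent.

\textbf{Step 1: interpolation.}
Enumerate the kernels $u_N^a(u'_N)^b$, for integers $a,b\ge0$, as $\Gamma^1,\Gamma^2,\dots$. They are positive semidefinite. Let $\Xi^j$ be further independent centered Gaussian processes with covariances $\Gamma^j$. Fix $\beta>0$ and put $s=N^{3/8}$. For $t\in[0,1]$ and $z\in[1,2]^{\mathbb N}$, let
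\[
\Phi(t,z)=\log\sum_{c\in\Sigma_N}\exp\Big(\beta N\big(\sqrt tX_N(c)+\sqrt{1-t}X'_N(c)\big)+s\sum_j2^{-j}z_j\Xi^j(c)\Big).
\]
In this proof, $\langle\cdot\rangle$ is the average over independent samples $c^1,c^2,\dots$ from the associated Gibbs measure, and $dz$ is the product of uniform laws. By Jensen's inequality, the last term in the exponent changes $\E\Phi$ by $\mathcal O(s^2)=o(N)$. Gaussian integration by parts gives $\partial_t\E\Phi=\frac12\beta^2N\,\E\langle f_N(c^1,c^2)\rangle$. Hence
\[
\E\max X_N-\E\max X'_N\le\frac\beta2\iint\E\langle f_N(c^1,c^2)\rangle\,dt\,dz+\frac C\beta+o(1).
\]
Since $\beta$ is arbitrary, it suffices to prove, for each $\varepsilon>0$, that
\begin{equation}\label{eq:goal}
\iint\E\big\langle\one_{\{f_N(c^1,c^2)\ge\varepsilon\}}\big\rangle\,dt\,dz\to0 .
\end{equation}

\textbf{Step 2: concentration of the perturbation.}
This step is standard \cite[Section 3.2]{Pan13}. Fix $j$, let $a=2^{-j}s$, and view $\Phi$ as a convex function of $z_j\in[0,3]$. Then
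\[
\Phi'=a\langle\Xi^j\rangle,\qquad\Phi''=a^2\big\langle(\Xi^j-\langle\Xi^j\rangle)^2\big\rangle,\qquad0\le\E\Phi'\le6a^2,
\]
where the last bound is by integration by parts. Thus $\int_1^2\E\langle(\Xi^j-\langle\Xi^j\rangle)^2\rangle\,dz_j\le6$. The Gaussian Poincar\'e inequality gives $\E|\Phi-\E\Phi|\le C_\beta\sqrt N$. By convexity, for $0<y\le1$,
\[
\E|\Phi'(z_j)-\E\Phi'(z_j)|\le\E\Phi'(z_j+y)-\E\Phi'(z_j-y)+C_\beta\sqrt N/y .
\]
The integral of the right-hand side over $[1,2]$ is at most $12a^2y+C_\beta\sqrt N/y$. Taking $y=N^{1/4}/a$, we obtain for large $N$
\begin{equation}\label{eq:conc}
\iint\E\big\langle|\Xi^j-\E\langle\Xi^j\rangle|\big\rangle\,dt\,dz\le C_\beta N^{1/4}=o(s).
\end{equation}

\textbf{Step 3: the Ghirlanda--Guerra identities.}
Suppose that \eqref{eq:goal} fails. By \eqref{eq:conc}, the average of
\[
\sum_j2^{-j}\min\Big(1,\ s^{-1}\E\big\langle|\Xi^j-\E\langle\Xi^j\rangle|\big\rangle\Big)
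\]
over $(t,z)$ tends to zero. So, along a subsequence, we can choose parameters $(t_N,z_N)$ at which this sum tends to zero while the integrand in \eqref{eq:goal} stays bounded away from zero. Along a further subsequence, the array $(u_N(c^l,c^{l'}),u'_N(c^l,c^{l'}))_{l,l'\ge1}$ converges in law. Let $(f_{ll'})$ be the corresponding limit of $(f_N(c^l,c^{l'}))$. It is symmetric and exchangeable.

Let $F$ be a bounded continuous function of the part of the array indexed by $l,l'\le n$, and write $\Gamma^j_{ll'}=\Gamma^j(c^l,c^{l'})$. Since $\Gamma^j_{11}$ is constant, integration by parts gives
\[
\frac{\E\langle F\,\Xi^j(c^1)\rangle-\E\langle F\rangle\E\langle\Xi^j\rangle}{2^{-j}sz_j}=\E\langle F\rangle\E\langle\Gamma^j_{12}\rangle+\sum_{l=2}^n\E\langle F\Gamma^j_{1l}\rangle-n\,\E\langle F\Gamma^j_{1,n+1}\rangle .
\]
The left-hand side tends to zero. Finite signed measures on a compact box are determined by their moments. So in the limit, for all bounded measurable $F$ and $\psi$,
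\begin{equation}\label{eq:GG}
n\,\E[F\psi(f_{1,n+1})]=\E F\ \E\psi(f_{12})+\sum_{l=2}^n\E[F\psi(f_{1l})].
\end{equation}

\textbf{Step 4: a large clique.}
Join $l$ and $l'$ when $f_{ll'}\ge\varepsilon$. By the portmanteau theorem, $p:=\PP(f_{12}\ge\varepsilon)>0$, and almost surely this graph has no clique of size $n_{\varepsilon/2}$. Applying \eqref{eq:GG} repeatedly gives
\[
\PP(1\text{ is joined to each of }2,\dots,n)=\prod_{l=1}^{n-1}\frac{l-1+p}l\ge c_p\,n^{p-1},\qquad c_p>0 .
\]
By exchangeability, the expected number of vertices in $[n]$ that are joined to all other vertices of $[n]$ is at least $c_pn^p$. These vertices form a clique, so their number is less than $n_{\varepsilon/2}$. This is a contradiction for large $n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:2}]
By Lemma \ref{lem:disc}(c), the inequalities follow once we show that $\tau/\sqrt2\le e\le\tau$ in every finite model.

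\textbf{Step 1: the two processes.}
Replace $G_N$ by $(2N^3)^{-1/2}\sum_{i,j}g'_{ij}K(y_i,y_j)$, with independent standard Gaussians indexed by all ordered pairs. In law, this only adds diagonal terms, which change the expected maximum by $\mathcal O(N^{-1/2})$. Let $\mathsf D=\operatorname{diag}(N_y/N)$ and
\[
Y_N(c)=\frac1N\sum_iZ_i(y_i),
\]
where the $Z_i$ are independent centered Gaussian vectors with covariance $K\mathsf DK$. Within each species, maximizing $Y_N$ is the transport problem between the empirical law of the $Z_i$ and the prescribed spin frequencies. The empirical law converges to that of $Z$ in expected Wasserstein distance. Hence $\E\max_{\Sigma_N}Y_N\to\tau$.

Let $M(c)$ be the $N\times|\Yc|$ matrix with entries $\one_{\{y_i=y\}}/\sqrt{N_y}$. Its columns are orthonormal. Put $Q=Q(c,c')=M(c)^\top M(c')$ and $A=\mathsf D^{1/2}K\mathsf D^{1/2}$. Then $Q(c,c)=I$, and
\begin{equation}\label{eq:cov}
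N\,\E G_N(c)G_N(c')=\tfrac12\tr(AQAQ^\top),\qquad N\,\E Y_N(c)Y_N(c')=\tr(A^2Q).
\end{equation}
In particular, both variances are constant on $\Sigma_N$. The brackets in Lemma \ref{lem:SF} are
\[
\phi_G(Q)=\tfrac12\tr(A^2)-\tfrac12\tr(AQAQ^\top),\qquad\phi_Y(Q)=\tr(A^2)-\tr(A^2Q).
\]

\textbf{Step 2: positive semidefinite overlaps.}
Suppose that $Q$ is symmetric with eigenvalues $q_a\in[0,1]$. Writing $A$ in an orthonormal eigenbasis of $Q$, we have
\[
\phi_G(Q)=\tfrac12\sum_{a,b}A_{ab}^2(1-q_aq_b),\qquad\phi_Y(Q)=\tfrac12\sum_{a,b}A_{ab}^2(2-q_a-q_b).
\]
Since $(1-q_a)(1-q_b)\ge0$ and $q_a(1-q_b)+q_b(1-q_a)\ge0$, we obtain
\begin{equation}\label{eq:sand}
\tfrac12\phi_Y(Q)\le\phi_G(Q)\le\phi_Y(Q).
\end{equation}

\textbf{Step 3: the clique condition.}
Fix $n$ and $\delta>0$. Cover the matrices of operator norm at most one by finitely many sets of diameter $\delta$. By Ramsey's theorem, every sufficiently long list of configurations contains $c^1,\dots,c^{2n}$ such that all $Q(c^l,c^{l'})$ with $l<l'$ are within $\delta$ of $Q:=Q(c^1,c^2)$. The required length does not depend on $N$.

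Let $\bar M$ and $\bar M'$ be the averages of $M(c^l)$ over $l\le n$ and over $l>n$. The traces of $\bar M^\top\bar M$, $\bar M'^\top\bar M'$ and $\bar M^\top\bar M'$ all equal $\tr Q+\mathcal O(\delta+1/n)$. So the squared Frobenius norm of $\bar M-\bar M'$ is $\mathcal O(\delta+1/n)$. Since $\bar M^\top\bar M'$ is within $\delta$ of $Q$, the matrix $Q$ is within $\mathcal O(\sqrt{\delta+1/n})$ of $\bar M^\top\bar M$, which is symmetric with spectrum in $[0,1]$. The functions $\phi_G$ and $\phi_Y$ are Lipschitz on the unit ball, uniformly in $N$. Thus the pair $(c^1,c^2)$ satisfies \eqref{eq:sand} up to an error $\mathcal O(\sqrt{\delta+1/n})$, which can be made smaller than any given $\varepsilon$.

Lemma \ref{lem:SF} therefore applies to $(G_N,Y_N)$ and to $(Y_N/\sqrt2,G_N)$. It gives $e\le\tau$ and $\tau/\sqrt2\le e$. The optimality of the constants is proved in Section \ref{sec:sharp}.
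\end{proof}

\begin{Remark}
Theorem \ref{th:cited} is used only to know that $\E\max_{\Sigma_N}G_N$ converges. Without it, the same proofs show that all limit points of $\sqrt d\,(\E V_N-V)$ lie in $[\Tc^*/\sqrt2,\Tc^*]$.
\end{Remark}

\begin{proof}[Proof of Corollary \ref{cor}]
If $m$ is effectively pure, then for almost every $\alpha$ the continuous process $Z_m(\alpha,\cdot)$ is almost surely constant on the support of $m^\alpha$. It is centered, so $\Tc(m)=0$.

Conversely, draw $\pi,\pi'\sim m^\alpha$ independently of each other and of $Z_m$. Keep the one at which $Z_m(\alpha,\cdot)$ is larger, breaking ties by a fair coin. By the symmetry of the Gaussian law, each is kept with probability $1/2$ given $(\pi,\pi')$. So the result has law $m^\alpha$. With $g$ a standard Gaussian, this coupling gives
\[
\Tc(m)\ge\frac{\E|g|}2\iiint\big\|K_m((\alpha,\pi),\cdot)-K_m((\alpha,\pi'),\cdot)\big\|_{L^2(m)}\,m^\alpha(d\pi)\,m^\alpha(d\pi')\,d\alpha .
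\]
This is positive unless $m$ is effectively pure. Now apply Theorem \ref{th:2}.
\end{proof}

\subsection{Proof of Theorem \ref{th:3}}

\begin{proof}[Proof of Theorem \ref{th:3}]
(i) If $\bpi$ is independent of $\xi$, then $\E H_N(k_{m_\bpi},\bpi)=0$. By \eqref{eq:lin}, $\E J_N(\bpi)=\E J(m_\bpi)+o(d^{-1/2})$. Both claims now follow from Lemma \ref{lem:sample} and Theorem \ref{th:1}.

(ii) The optimal couplings can be chosen measurably \cite[Corollary 5.22]{Vil}. Let $\mathcal G_i$ be generated by all arrival times and by the policies and mutual edges of the agents who arrive before $i$. The edges at $i$ are independent of $\mathcal G_i$, and by construction $\pi^i$ has law $m^i$ given $\mathcal G_i$. Hence $\bpi$ has law $\nu_m$ and is independent of the arrival times. Each pair of agents appears in exactly one $S_i$. So \eqref{eq:key} gives
\[
\sqrt d\,\big(\E J_N(\bpi)-V\big)=\frac1N\sum_i\E S_i(\pi^i)+o(1).
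\]
Here $\E[S_i(\pi^i)|\mathcal G_i]$ equals $\OT(S_i,m^i)$, computed for the conditional law of $S_i$.

Fix $\alpha$, let $i=\lceil N\alpha\rceil$, and condition on $\theta_i=\theta$. For almost every $\alpha$, Lebesgue's differentiation theorem gives $m^i\to m^\alpha$ weakly. With the factors of \eqref{eq:Z},
\[
S_i(\pi)=\sum_la_l(\alpha_i,\pi)\,S_{i,l},\qquad S_{i,l}=\frac1{\sqrt d}\sum_{j:\theta_j<\theta}(\xi_{ij}-p_{ij})\,b_l(x_j).
\]
Given $\mathcal G_i$, the summands of $S_{i,l}$ are independent, centered and $\mathcal O(d^{-1/2})$. By the law of large numbers, the conditional covariance of $S_{i,l}$ and $S_{i,l'}$ converges in probability to
\[
\theta\int\sigma(\alpha,\alpha')^2\,b_l(x')\,b_{l'}(x')\,m(dx').
\]
Also $\E[S_{i,l}^2|\mathcal G_i]\le\|b_l\|_\infty^2$, so the tail of the series in $l$ is uniformly small. By the central limit theorem, the conditional law of $S_i$ converges in probability to the law of $\sqrt\theta\,Z_m(\alpha,\cdot)$, in the $1$-Wasserstein distance on $C(\Pi)$. Therefore
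\[
\E[S_i(\pi^i)|\mathcal G_i]\to\sqrt\theta\ \OT\big(Z_m(\alpha,\cdot),m^\alpha\big)\quad\text{in probability}.
\]
These conditional expectations are bounded by $\sum_l\|a_l\|_\infty\|b_l\|_\infty$. Integrating over $\alpha$ and $\theta$ gives the limit $\Tc(m)\int_0^1\sqrt\theta\,d\theta=\frac23\Tc(m)$. The last claim follows from $\Tc(m)\ge\Ec(m)$.
\end{proof}

\section{Examples}\label{sec:ex}

In this section $\rho_N=1$, so that $d=N$. All neighborhood measures then have mass at most one, and we modify $P$ and $r$ outside this range to satisfy Assumption \ref{as:P}. The class $\Pi$ consists either of the stationary policies or of all local policies.

\subsection{SIS Graphon Model}

In the SIS model of \cite{HWYZ}, a susceptible agent is infected with probability $\beta_1h(I)$ if it keeps contact (action $C$) and $\beta_2h(I)$ otherwise (action $NC$), where $\beta_2<\beta_1<1$. The reward does not depend on $h$, and the horizon is finite. Put
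\[
e_t(x)=\mu_t(x)(S)\big(\beta_1\pi_t(C|S)+\beta_2\pi_t(NC|S)\big),\qquad\ell_t(x)=v_t(x)(S)-v_t(x)(I).
\]
These are the exposure of the agent and the cost to the team of its infection. Then \eqref{eq:k} becomes
\[
k_m(x,x')=-\sum_t\Big(e_t(x)\,\ell_{t+1}(x)\,\mu_t(x')(I)+e_t(x')\,\ell_{t+1}(x')\,\mu_t(x)(I)\Big).
\]
Our results apply with this kernel to the Erd\H os--R\'enyi, stochastic block and random geometric graphons used in \cite{HWYZ}.

\subsection{Malware Spread Graphon Model}

In the malware experiment of \cite{HWYZ}, $\Sc=\{0,1,2\}$ and
\[
r(s,h,a)=-\Big(c_1+\sum_{s'}s'h(s')\Big)\frac s3-c_2a .
\]
With the parameters used there, an agent moves to state $0$ if it repairs ($a=1$) and to state $2$ otherwise. Take $W\equiv p\in(0,1)$, $T=\infty$ and $\gamma<1$, and write $\sigma=\sqrt{p(1-p)}$. Let $u_t(\pi)$ be the probability of not repairing at time $t$, and let $\bar u_t=\int u_t\,dm$. Up to additive constants,
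\begin{align*}
J(m)&=\sum_t\gamma^t\Big(c_2\bar u_t-\frac\gamma3\big(2c_1\bar u_t+4p\,\bar u_t^2\big)\Big),\\
K_m(x,x')&=-\frac{8\sigma}3\sum_t\gamma^{t+1}u_t(\pi)u_t(\pi').
\end{align*}
Assume that $u:=(3c_2/\gamma-2c_1)/(8p)$ lies in $(0,1)$. Then $m$ is optimal if and only if $\bar u_t=u$ for all $t$.

Up to a centered term that does not depend on $\pi$, we have $Z_m(\alpha,\pi)=\frac{8\sigma}3\sum_t\gamma^{t+1}u_t(\pi)g_t$, where $g_t$ is a centered Gaussian of variance $\int u_t^2\,dm\le u$. Let $\varphi$ be the standard normal density and $z_u$ its upper $u$-quantile. Among random variables with values in $[0,1]$ and mean $u$, the indicator of $\{g>z_u\}$ has the largest covariance with a standard Gaussian $g$, namely $\varphi(z_u)$. This gives the upper bound in
\begin{equation}\label{eq:mal}
\Tc^*=A_0\sqrt u\,\varphi(z_u),\qquad A_0=\frac{8\sigma\gamma}{3(1-\gamma)} .
\end{equation}
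Equality holds for the stationary ensemble in which, at every label, a fraction $u$ of the agents never repairs and the others always repair. The ensemble in which all agents randomize identically is also optimal for GMFC, but it has $\Tc(m)=0$. The second-order term thus favors specialized roles.

For the values $p=0.8$, $c_1=0.3$, $c_2=0.5$ and $\gamma=0.95$ of \cite{HWYZ}, we get $u\approx0.153$ and
\[
1.32\le\lim_{N\to\infty}\sqrt N\,(V_N-V)\le1.88 .
\]
For comparison, the GMFC optimum improves on always repairing by only about $0.47$. For the specialized ensemble, Algorithm \ref{alg} is explicit. An arriving agent counts its earlier neighbors who never repair, and takes that role itself if the count falls in the lowest $u$-quantile of its binomial law, with randomization at the boundary.

\subsection{Optimality of the Constants}\label{sec:sharp}

\paragraph{The lower constant.}
Consider the malware model with $u<u'<u''<1/2$, and let $m\in\Mc^*$. For fixed $t$ and small $\delta$, every profile in $B_N(m,\delta)$ has $\sum_iu_t(\pi^i)\le u'N$. Round the numbers $u_t(\pi^i)$ independently to $\{0,1\}$. This preserves the multilinear form $N^{-3/2}\sum_{i<j}g_{ij}u_t(\pi^i)u_t(\pi^j)$ in expectation, and produces at most $u''N$ ones except with exponentially small probability.

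There are at most $e^{N\mathsf H(u'')}$ such binary vectors, where $\mathsf H$ is the binary entropy in nats. At each of them the form is a centered Gaussian of variance at most $u''^2/(2N)$. So its expected maximum is at most $u''\sqrt{\mathsf H(u'')}+o(1)$. Sum over $t$, bounding the tail by \eqref{eq:ham}, and let $u''\downarrow u$. We obtain $\Ec^*\le A_0u\sqrt{\mathsf H(u)}$.

Now let $c_2\downarrow2\gamma c_1/3$, so that $u\to0$. Then $\mathsf H(u)\sim u\log(1/u)$ and $\varphi(z_u)\sim u\sqrt{2\log(1/u)}$. By \eqref{eq:mal} and the lower bound already proved, $\Ec^*/\Tc^*\to1/\sqrt2$.

\paragraph{The upper constant.}
Take a single state, $\Ac=\{-1,1\}$, $T=1$, $W\equiv p\in(0,1)$ and $r(h,a)=a(h-p)$. Then $V=0$ and $V_N=\frac1N\sum_i|h^i_0-p|$, so $\Ec^*=\sigma\E|g|$ by the central limit theorem. Let $\bar a(\pi)\in[-1,1]$ be the mean action. We have $K_m(x,x')=\sigma(\bar a(\pi)+\bar a(\pi'))$. Thus $Z_m(\alpha,\pi)$ equals $\sigma\bar a(\pi)g$ up to a centered term that does not depend on $\pi$, and $\Tc^*\le\sigma\E|g|$. Hence $\Ec^*=\Tc^*>0$. This completes the proof of Theorem \ref{th:2}.

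\section{Conclusion}

We have identified the leading term of the error made when cooperative MARL on a sampled network is replaced by GMFC, for dense networks and for sparse networks of growing degree. Its coefficient is a spin glass ground state energy. A one-agent transport problem determines this coefficient within an optimal factor $\sqrt2$ and decides when it vanishes. Refining the blocks does not reduce this term, whereas assigning the GMFC policies with the help of the edges recovers at least two thirds of it. Our results are asymptotic, and they concern local policies and differentiable data. It remains open to find the corresponding term for controllers that observe the joint state, and for rewards and transitions that are only Lipschitz.

\end{document}
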